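\documentclass[onecolumn,journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\Gs}{\Gamma_{\mathrm{sync}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]

\title{How Much Communication Can Node Selection Save in Diffusion based Hard Thresholding?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The distributed sparse recovery algorithms DiFIGHT and MoDiFIGHT come with four rules for activating a random group of nodes at each step. These rules lower the number of messages per step. We ask whether they, or any other rule, lower the number of messages per digit of accuracy. For the worst case over restricted convex costs, the answer is given by a convex set $\reg$ of update periods, defined by one spectral radius. Periodic activation with arbitrary phases achieves every point of $\reg$. Almost surely, no i.i.d.\ selection rule gets outside $\reg$. For reversible weights no schedule at all, even an adaptive one, gets outside $2\reg$, and the factor $2$ is best possible. With uniform weights and equally conditioned nodes, it follows that no i.i.d.\ rule saves $3\%$ of the messages, and that the four rules with uniform selection save nothing. We find their exact first order overhead on regular graphs of large degree. For small step sizes we prove corresponding limits for every individual instance, as long as the support stays fixed.
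\end{abstract}

\section{Introduction}
Consider a network of $L$ nodes which seek a common $K$-sparse vector $x^\star\in\real^n$. Node $v$ holds a cost $f_v$, such as $\norm{y_v-\Phi_vx}^2$ in compressed sensing, and can talk only to its neighbors. For this problem Mukhopadhyay and Chakraborty~\cite{source} proposed DiFIGHT, in which a node averages the gradient steps of its neighbors and hard thresholds the result, and MoDiFIGHT, in which the messages are thresholded too. Following Ravazzi \emph{et al.}~\cite{ravazzi}, they added four random node selection strategies to reduce communication. They computed the number of messages per step for each strategy, and proved convergence under the same condition as when all nodes are active.

However, a strategy that sends fewer messages per step also needs more steps. The goal of this paper is to find out how far the choice of active nodes can reduce the \emph{total} number of messages needed for a given accuracy.

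The closest earlier work concerns asynchronous linear iterations~\cite{chazan}. Tsitsiklis~\cite{tsitsiklis} showed that, for monotone maps, updating every component is fastest per step. Per update this is false, since Gauss--Seidel can beat Jacobi. Kahan~\cite{kahan,varga} limited the gain: for a symmetric non-negative Jacobi matrix of spectral radius $\rho<1$, a sweep in any \emph{fixed cyclic order} has spectral radius at least $\rho^2$. G\"urb\"uzbalaban \emph{et al.}~\cite{gurbuz} showed that for M-matrices cyclic orders beat uniform random selection, with the latter measured \emph{in expectation}. Rates for randomized and greedy selection are given in~\cite{leventhal,hannah,frommer} and recently in~\cite{coleman,carson}. These results leave two gaps. They do not limit what an arbitrary schedule can gain. Also, an expected rate does not limit the almost sure rate, which can be faster by an unbounded factor. We close both gaps. Specifically:
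\begin{itemize}
\item We find the exact local worst case error of both algorithms under every schedule.
\item We give a convex program whose value $\Gamma^\star$ is a message cost achieved by periodic activation. For reversible weights, no schedule costs less than $\Gamma^\star/2$. This extends Kahan's bound to all schedules, including adaptive ones with groups and unequal frequencies.
\item We show that every i.i.d.\ strategy is almost surely matched or beaten by periodic activation at the same frequencies.
\item We compute the almost sure overhead of the four strategies on regular graphs of large degree.
\item We show that for small steps all schedules trace the same path, which gives bounds for each individual instance.
\end{itemize}
One may read the factor $2$ as follows: what a node hears from a neighbor is on average a full period old under i.i.d.\ selection, and at best half a period old otherwise. The same factor, and a square root law for frequencies that also appears below, are familiar from age of information scheduling~\cite{kadota}.

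\section{Notation}
Transposition is written with a superscript $t$, and $\one$ is the all ones vector. The relation $\preccurlyeq$ is entrywise, and $\rho(M)$ is the spectral radius of $M$. The vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere, and $\real^S$ is the space of such vectors. The operator $H_K$ keeps $K$ entries of largest magnitude, with ties broken arbitrarily.

The network is a connected undirected graph on $L\ge2$ nodes. The neighborhood $\nb_v$ includes $v$. We put $d_v=|\nb_v|-1$ and $\delta_v=d_v/\sum_ud_u$. The combination matrix $A=(a_{uv})$ has $A^t\one=\one$, with $a_{uv}>0$ for $u\in\nb_v$ and $a_{uv}=0$ otherwise. Let $\nu$ be the probability vector with $A\nu=\nu$. We call $A$ \emph{reversible} if $\nu_va_{uv}=\nu_ua_{vu}$ for all $u,v$. Symmetric weights are reversible, with $\nu_v=1/L$. So are the \emph{uniform weights} $a_{uv}=1/(d_v+1)$, with $\nu_v\propto d_v+1$.

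\section{Diffusion based Hard Thresholding under a Schedule}
\subsection{Deterministic strategies}
A \emph{schedule} is any sequence $G_0,G_1,\dots$ of sets of nodes. Starting from $K$-sparse estimates $x_v^0$, the algorithms of~\cite{source} compute
\begin{align*}
\psi_u^k=x_u^k-\mu_u\nabla f_u(x_u^k),\qquad
x_v^{k+1}=\begin{cases}H_K\big(\sum_ua_{uv}\hat\psi_u^k\big),&v\in G_k,\\ x_v^k,&v\notin G_k,\end{cases}
\end{align*}
where $\hat\psi_u^k=\psi_u^k$ for DiFIGHT and $\hat\psi_u^k=H_K(\psi_u^k)$ for MoDiFIGHT.

The \emph{synchronous} schedule activates all nodes at every step. A \emph{round robin} activates one node at a time, in a fixed cyclic order. A \emph{periodic} schedule with periods $\tau_v>0$ and phases $t_v\in(0,\tau_v]$ activates $v$ at the real times $t_v+j\tau_v$, $j\ge0$. Its sets $G_k$ list the activations in order of time, with simultaneous ones grouped together.

\subsection{Randomized strategies}
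A strategy is \emph{memoryless} if the $G_k$ are i.i.d.\ and every participation probability $\pi_v=\Prob(v\in G_k)$ is positive. The four strategies of~\cite{source} are memoryless:
\begin{enumerate}
\item RP activates one random node.
\item RNP activates the neighborhood of one random node.
\item RGP$_r$ activates a random set of $r$ nodes.
\item RGNP$_r$ activates the neighborhoods of a random set of $r$ nodes.
\end{enumerate}
Under uniform selection, $\pi_v$ is constant for RP and RGP$_r$, and is a non-decreasing function of $d_v$ for RNP and RGNP$_r$.

\subsection{Counting communication}
As in~\cite{source}, activating $v$ costs $d_v$ messages, one from each neighbor. A message holds $n$ numbers in DiFIGHT and $2K$ in MoDiFIGHT. With $N_v(k)=|\{j<k:v\in G_j\}|$, the first $k$ steps cost $\sum_vd_vN_v(k)$ messages. Apart from initialization, the count is the same if nodes store what they receive and broadcast only after an update. Schedules that activate individual links are outside this model.

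\section{Theoretical Results}
\subsection{Preliminaries and assumptions}
We work with the function class of~\cite{source} in the noiseless case.
\begin{enumerate}
\item[(A1)] Each $f_v$ is $C^2$, and $\alpha_v\norm{y}^2\le y^t\nabla^2f_v(x)y\le\beta_v\norm{y}^2$ for all $3K$-sparse $x,y$, where $0\le\alpha_v\le\beta_v$.
\item[(A2)] The $K$-sparse vector $x^\star\ne0$ is a stationary point of every $f_v$.
\item[(A3)] The step sizes satisfy $\mu_v>0$ and $\mu_v(\alpha_v+\beta_v)\le2$. The numbers $\omega_v=1-\mu_v\alpha_v$ are positive and not all equal to $1$.
\end{enumerate}
Put $B=A^t\diag(\omega_1,\dots,\omega_L)$ and $\rho=\rho(B)$. The matrix $B$ is irreducible and substochastic with some row sum below $1$, so $\rho<1$. Let $h_v^k=\norm{x_v^k-x^\star}$, and let $x_{\min}$ be the smallest nonzero magnitude in $x^\star$. To a schedule we attach the recursion
\begin{align}\label{eq:z}
z^0=\one,\qquad z_v^{k+1}=\begin{cases}(Bz^k)_v,&v\in G_k,\\ z_v^k,&v\notin G_k.\end{cases}
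\end{align}

\begin{lem}\label{lem:worst}
Assume (A1)--(A3). For both algorithms the following hold.
\begin{enumerate}
\item If $h^0\preccurlyeq\varepsilon\one$ with $\varepsilon<x_{\min}/\sqrt2$, then $h^k\preccurlyeq\varepsilon z^k$. A single choice of costs and initial estimates gives equality for every schedule and every $k$.
\item From any initial estimates, $h_v^{k+1}\le\kappa(Bh^k)_v$ for $v\in G_k$, where $\kappa=(1+\sqrt5)/2$ for DiFIGHT and $\kappa=1+\sqrt2$ for MoDiFIGHT. If $\kappa\rho<1$ and every node is activated infinitely often, then $h^k\to0$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:worst}.\end{proof}

Thus $z^k$ is the exact local worst case. The extremal instance does not depend on the schedule, so our lower bounds also cover schedules that look at the data. The constants in~\cite{source} corresponding to $\kappa$ are $\sqrt3$ and $3$. The golden ratio for one thresholding is due to Shen and Li~\cite{shen}. Applying their bound twice would give $2.618$ for MoDiFIGHT, in place of our $2.414$.

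Write $g_v^k=-\ln z_v^k$ and $\ell_k=\min_vg_v^k$. Then $e^{-\ell_k}$ is the worst case error reduction over the network after $k$ steps. Let $B_{\min}$ be the least positive entry of $B$, and put $C_0=(L-1)\ln(1/B_{\min})$.

\begin{lem}\label{lem:mono}
For every schedule, $g^k\preccurlyeq g^{k+1}$ and $\ell_k\le g_v^k\le\ell_k+C_0$.
\end{lem}
\begin{proof}
We have $Bz^0\preccurlyeq z^0$. If $Bz^k\preccurlyeq z^k$, then $Bz^k\preccurlyeq z^{k+1}\preccurlyeq z^k$, and so $Bz^{k+1}\preccurlyeq z^{k+1}$. This proves monotonicity. It also gives $z_v^k\ge B_{\min}z_u^k$ for neighbors $u,v$, which we apply along a path.
\end{proof}

A \emph{flow} is a non-negative matrix $q$ with the same support as $B$, whose entries sum to $1$, and whose $v$th row and $v$th column have the same sum $m_v$ for each $v$. Put
\begin{align*}
J_v(q)=\sum_uq_{vu}\ln\frac{q_{vu}}{m_vB_{vu}},\qquad J(q)=\sum_vJ_v(q).
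\end{align*}
Jensen's inequality with weights $q_{vu}/m_v$ gives $J_v(q)\ge-m_v\ln(B\one)_v\ge0$, and also
\begin{align}\label{eq:jensen}
m_vg_v^{k+1}\le J_v(q)+\sum_uq_{vu}g_u^k\qquad(v\in G_k).
\end{align}
The next lemma is the classical variational formula for the Perron root~\cite{donsker,friedland}.

\begin{lem}\label{lem:var}
Let $M_{vu}=B_{vu}e^{\sigma_{vu}}$ with real $\sigma_{vu}$, and let $l,w$ be the left and right Perron vectors of $M$, with $l^tw=1$. Every flow satisfies
\begin{align*}
\ln\rho(M)\ge\sum_{v,u}q_{vu}\sigma_{vu}-J(q).
\end{align*}
Equality holds for the flow $q^M_{vu}=l_vM_{vu}w_u/\rho(M)$. This flow is symmetric if $\diag(s)M$ is symmetric for some positive vector $s$.
\end{lem}

The key step is to apply the quadratic energy of coordinate descent to the \emph{logarithm} of the error.

\begin{lem}\label{lem:energy}
Let $q$ be a symmetric non-negative matrix with row sums $m_v$, and let $J_v$ be real numbers. Let $0=g^0\preccurlyeq g^1\preccurlyeq\cdots$ be any vectors such that $g_v^{j+1}=g_v^j$ for $v\notin G_j$, and $m_vg_v^{j+1}\le J_v+\sum_uq_{vu}g_u^j$ for $v\in G_j$. Then, with $0/0=0$,
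\begin{align*}
\frac12\sum_v(m_v+q_{vv})\frac{(g_v^k)^2}{N_v(k)}\le\sum_vJ_vg_v^k.
\end{align*}
\end{lem}
\begin{proof}Both lemmas are proved in Appendix~\ref{app:lemmas}.\end{proof}

\subsection{Notation used in the main results}
\begin{itemize}
\item The \emph{cost} of a schedule with $\ell_k\to\infty$ is $\Gamma=\lim_k\sum_vd_vN_v(k)/\ell_k$, the number of messages per reduction of the error by a factor $e$. If the limit does not exist, our lower bounds hold for the lower limit and our upper bounds for the upper limit.
\item The synchronous schedule has $z^k=B^k\one$, so its cost is $\Gs=\sum_vd_v/\ln(1/\rho)$.
\item The \emph{period region} and its optimal cost are
\begin{align*}
\reg=\big\{\tau\in(0,\infty)^L:\ \rho\big(B\diag(e^{\tau_1},\dots,e^{\tau_L})\big)\le1\big\},\qquad
\Gamma^\star=\min_{\tau\in\reg}\sum_v\frac{d_v}{\tau_v}.
\end{align*}
The set $\reg$ is convex by Lemma~\ref{lem:var}. It is bounded because $B_{vv}e^{\tau_v}\le1$ on it, and the minimum is attained.
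\item $m^\star$ is the vector of row sums of $q^B$. It equals $\nu$ when all $\omega_v$ are equal.
\end{itemize}

\subsection{Main results}
\subsubsection{Deterministic and arbitrary schedules}
\begin{thm}\label{thm:periodic}
If $\tau\in\reg$, then the periodic schedule with periods $\tau$ and any phases has $\liminf_k\ell_k/N_v(k)\ge\tau_v$ for every $v$. In particular, some periodic schedule has $\Gamma\le\Gamma^\star$.
\end{thm}

\begin{thm}\label{thm:any}
Let $A$ be reversible. Take any schedule and any $k$ with $\ell_k>C_0$, and put $\tau_v=(\ell_k-C_0)/N_v(k)$. Then
\begin{align}\label{eq:M}
\rho(M(\tau))\le1,\qquad\text{where}\quad M(\tau)_{vu}=\begin{cases}B_{vv}e^{\tau_v},&u=v,\\ B_{vu}e^{\tau_u/2},&u\ne v.\end{cases}
\end{align}
Consequently $\tau\in2\reg$ and $\sum_vd_vN_v(k)\ge\frac12\Gamma^\star(\ell_k-C_0)$, so that $\Gamma\ge\Gamma^\star/2$.
\end{thm}
\begin{proof}Both theorems are proved in Appendix~\ref{app:det}.\end{proof}

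The comparison holds node by node: to first order, whatever a schedule achieves can be achieved periodically with twice as many activations of each node. The proof of Theorem~\ref{thm:any} uses only that $B$ is irreducible, substochastic, and symmetric after a positive scaling of its rows. With zero diagonal and equal $N_v$, inequality~\eqref{eq:M} reads $e^{-\tau}\ge\rho^2$, which gives Kahan's bound.

\subsubsection{Randomized strategies}
The next result does not need reversibility.

\begin{thm}\label{thm:iid}
For a memoryless strategy, $\ell_k/k$ converges almost surely and in mean to a constant $\gamma>0$, and
\begin{align*}
(\gamma/\pi_1,\dots,\gamma/\pi_L)\in\reg.
\end{align*}
Hence $\Gamma=\sum_vd_v\pi_v/\gamma\ge\Gamma^\star$ almost surely, and every periodic schedule with frequencies proportional to $\pi_v$ costs at most $\Gamma$.
\end{thm}

\begin{cor}\label{cor:sync}
We have $\big(\sum_v\sqrt{\delta_vm_v^\star}\big)^2\le\Gamma^\star/\Gs\le1$, and a memoryless strategy almost surely has
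\begin{align}\label{eq:ratio}
\frac{\Gamma}{\Gs}\ge\Big(\sum_v\delta_v\pi_v\Big)\Big(\sum_v\frac{m_v^\star}{\pi_v}\Big).
\end{align}
In particular:
\begin{enumerate}
\item Uniform RP and RGP$_r$ always have $\Gamma\ge\Gs$.
\item If the $\omega_v$ are equal and the weights are uniform or symmetric, the same holds for uniform RNP and RGNP$_r$.
\item If the $\omega_v$ are equal and the weights are uniform, every memoryless strategy has $\Gamma>0.97\,\Gs$, and every schedule has $\Gamma>0.485\,\Gs$.
\end{enumerate}
\end{cor}
\begin{proof}The theorem and the corollary are proved in Appendix~\ref{app:iid}.\end{proof}

Random selection can be much worse than these bounds suggest.

\begin{thm}\label{thm:price}
Consider a sequence of $d$-regular networks with $d\to\infty$, uniform weights, and $\omega_v=\omega\in(0,1)$, where $\omega$ may vary arbitrarily along the sequence. On each, use a memoryless strategy with $\pi_v=\pi$ for all $v$ and $\Prob(u,v\in G_k)\le\eta\pi$ for all $u\ne v$. If $\eta\ln d\to0$, then
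\begin{align}\label{eq:price}
\frac{\Gs}{\Gamma}=(1+o(1))\left(\frac{1-\omega}{\ln(1/\omega)}+\frac1{\ln d}\right).
\end{align}
Let $c=\max_{u\ne v}|\nb_u\cap\nb_v|$. Under uniform selection the hypothesis holds for RP always, for RGP$_r$ if $r/L=o(1/\ln d)$, for RNP if $c/d=o(1/\ln d)$, and for RGNP$_r$ if $c/d+rd/L=o(1/\ln d)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

The recursion for the mean of $z^k$ sees only the first term of~\eqref{eq:price}. The second term is the gap between typical and average behavior.

\subsubsection{Individual instances}
We now fix costs satisfying (A1) and drop (A2) and (A3). The data may therefore be noisy, and every local problem may be underdetermined. Let $\bar f=\sum_v\nu_vf_v$ and $|S|=K$. Let $X:[0,T]\to\real^S$ be a non-constant solution of $X'=-(\nabla\bar f(X))_S$ none of whose coordinates in $S$ vanishes on $[0,T]$. Start every node at $X(0)$ with a common step size $\mu$, and fix $0<T'<T$. Let $W$ be the number of messages sent until $\bar f(x_v^k)\le\bar f(X(T'))$ first holds at all nodes, with $W=\infty$ if this never happens. Put $W_0=T'\sum_vd_v/\mu$.

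\begin{thm}\label{thm:inst}
For both algorithms the following hold as $\mu\to0$.
\begin{enumerate}
\item A memoryless strategy has $W/W_0\to\big(\sum_v\delta_v\pi_v\big)\big(\sum_v\nu_v/\pi_v\big)$ almost surely. In particular, the synchronous schedule has $W/W_0\to1$.
\item If $A$ is reversible, every round robin has $W/W_0\to\frac12\sum_v\nu_v(1+a_{vv})$.
\item If $A$ is reversible, then uniformly over all schedules,
\begin{align*}
W/W_0\ge\frac12\Big(\sum_v\sqrt{\delta_v\nu_v(1+a_{vv})}\Big)^2-o(1).
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:inst}.\end{proof}

We make no claim about individual instances at large step sizes, or while the support is still changing.

\section{Examples}
\subsection{The factor two is best possible}
Let $\omega_v=\omega$, $a_{vv}=a\in(0,1)$, and $a_{uv}=(1-a)/d_v$ for the other neighbors $u$. Then $A$ is reversible and $\nu=\delta$, so $\Gamma^\star=\Gs$. Let $\tau^\circ>0$ solve $\omega\big(ae^{\tau^\circ}+(1-a)e^{\tau^\circ/2}\big)=1$. The matrix $M(\tau^\circ\one)$ is stochastic, with stationary law $\delta$ and diagonal entries $\vartheta=\omega ae^{\tau^\circ}$. Using its flow in Lemma~\ref{lem:var} gives
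\begin{align*}
\ln\rho(M(\tau))\ge\frac{1+\vartheta}2\sum_v\delta_v(\tau_v-\tau^\circ).
\end{align*}
By~\eqref{eq:M} and convexity of $1/\tau$, every schedule has $\Gamma\ge\sum_vd_v/\tau^\circ$.

On a bipartite graph, activate the two classes alternately. One round multiplies by $e^{-\tau^\circ}$ the vector equal to $1$ on the first class and $e^{-\tau^\circ/2}$ on the second. So this classical red--black order costs $\sum_vd_v/\tau^\circ$ and is \emph{exactly optimal among all schedules}. As $a\to0$ its cost tends to $\Gamma^\star/2$.

For the same weights on any graph, parts 2 and 3 of Theorem~\ref{thm:inst} both give $(1+a)/2$. For small steps, every round robin is therefore asymptotically optimal on every instance covered by that theorem.

\subsection{Reversibility is needed}
On a ring, let $\omega_v=\omega$. Give weight $1-2\epsilon$ to the predecessor of each node, and weight $\epsilon$ to the node itself and to its successor. Again $\nu=\delta$ and $\Gamma^\star=\Gs$. At $\epsilon=0$, a sweep in the order $1,\dots,L$ has spectral radius $\omega^L$. By continuity, this round robin has $\Gamma/\Gamma^\star\to1/L$ as $\epsilon\to0$.

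\subsection{When random selection loses and when it gains}
For equal $\omega_v$, the guarantees of~\cite{source} require $\omega<1/\sqrt3$ for DiFIGHT and $\omega<1/3$ for MoDiFIGHT. For fixed $\omega$, Theorem~\ref{thm:price} gives the following overheads.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\omega$&$1/\sqrt3$&$1/3$&$0.1$&$0.01$\\\hline
$\lim\Gamma/\Gs$&$1.30$&$1.65$&$2.56$&$4.65$\\\hline
\end{tabular}
\end{center}

By Corollary~\ref{cor:sync}, a memoryless strategy can gain only from a mismatch between the cost share $\delta_v$ of a node and its influence $m_v^\star$. Such gains can be large. In Theorem~\ref{thm:inst}, RP with $\pi_v\propto\sqrt{\nu_v/d_v}$ has $W/W_0\to(\sum_v\sqrt{\delta_v\nu_v})^2$. For symmetric weights on a clique of $\lceil L^{2/3}\rceil$ nodes joined to a path through the remaining nodes, this is of order $L^{-1/3}$.

\appendices
\section{Proof of Lemma~\ref{lem:worst}}\label{app:worst}
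Fix a set $S$ of size $K$ containing the support of $x^\star$. Let $\Lambda(y)$ be the set of $K$ indices kept by $H_K(y)$, and put $e(y)=\norm{(y-x^\star)_{S\cup\Lambda(y)}}$. By (A2),
\begin{align*}
\psi_u^k-x^\star=\int_0^1\big[I-\mu_u\nabla^2f_u\big(x^\star+s(x_u^k-x^\star)\big)\big](x_u^k-x^\star)\,ds.
\end{align*}
By (A1) and (A3), every principal submatrix of the bracket of order at most $3K$ has norm at most $\omega_u$. Hence
\begin{align}\label{eq:grad}
\norm{(\psi_u^k-x^\star)_{S\cup\Lambda}}\le\omega_uh_u^k\qquad\text{whenever }|\Lambda|=K.
\end{align}

\emph{Part 1.} Suppose $x_i^\star\ne0$ and $i\notin\Lambda(y)$. Then there is $j\in\Lambda(y)\setminus S$, and $|y_j|\ge|y_i|$. So $x_{\min}\le|y_i-x_i^\star|+|y_j|\le\sqrt2\,e(y)$. Thus $e(y)<x_{\min}/\sqrt2$ forces $\Lambda(y)$ to contain the support of $x^\star$, and then $\norm{H_K(y)-x^\star}\le e(y)$.

Assume $h^k\preccurlyeq\varepsilon z^k\preccurlyeq\varepsilon\one$. Apply the last fact together with~\eqref{eq:grad}, once for DiFIGHT and twice for MoDiFIGHT. This gives $h_v^{k+1}\le(Bh^k)_v$ for $v\in G_k$, which completes the induction.

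For equality, take $f_v(x)=\frac{\alpha_v}2\norm{x-x^\star}^2$ and $x_v^0=(1-\varepsilon/\norm{x^\star})x^\star$. Every vector that arises is a multiple of $x^\star$, so thresholding has no effect, and $x_v^k=(1-\varepsilon z_v^k/\norm{x^\star})x^\star$.

\emph{Part 2.} Define
\begin{align*}
p(y)=\begin{pmatrix}\norm{(y-x^\star)_S}\\ \norm{y_{S^c}}\end{pmatrix},\qquad
p'(y)=\begin{pmatrix}\norm{(y-x^\star)_S}\\ \norm{y_{\Lambda(y)\setminus S}}\end{pmatrix},\qquad
U=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\end{align*}
Then $\norm{p(y)}=\norm{y-x^\star}$ and $\norm{p'(y)}=e(y)$. Since $\norm{y_{S\setminus\Lambda(y)}}\le\norm{y_{\Lambda(y)\setminus S}}$, we have $p(H_K(y))\preccurlyeq Up'(y)\preccurlyeq Up(y)$. With~\eqref{eq:grad}, this proves the DiFIGHT bound with $\kappa=\norm U$. For MoDiFIGHT, both entries of $p$ are convex, so
\begin{align*}
p(x_v^{k+1})\preccurlyeq U\sum_ua_{uv}\,p(H_K(\psi_u^k))\preccurlyeq U^2\sum_ua_{uv}\,p'(\psi_u^k).
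\end{align*}
This gives $\kappa=\norm{U^2}$. The stated values follow from $\norm{U^j}=(j+\sqrt{j^2+4})/2$.

Finally, let $w$ be the right Perron vector of $B$, and let $\kappa\rho<1$. A bound $h^k\preccurlyeq Cw$ persists at later steps, and improves to $\kappa\rho Cw$ once every node has been activated again. So $h^k\to0$.

\section{Proofs of Lemmas~\ref{lem:var} and~\ref{lem:energy}}\label{app:lemmas}
\emph{Lemma~\ref{lem:var}.} Since $\rho(M)=\sum_uM_{vu}w_u/w_v$, Jensen's inequality gives
\begin{align*}
m_v\ln\rho(M)\ge\sum_uq_{vu}\ln\frac{m_vM_{vu}w_u}{q_{vu}w_v}.
\end{align*}
Sum over $v$. The terms in $\ln w$ cancel because row and column sums agree, and the inequality follows. The row and column sums of $q^M$ are $l_vw_v$. For this flow each logarithm above equals $\ln\rho(M)$, so equality holds. If $\diag(s)M$ is symmetric, then $l_v\propto s_vw_v$, and $q^M$ is symmetric.

\emph{Lemma~\ref{lem:energy}.} Let $Q=\diag(m)-q$ and
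\begin{align*}
\mathcal E(g)=\tfrac12g^tQg=\tfrac14\sum_{v,u}q_{vu}(g_v-g_u)^2\ge0.
\end{align*}
Put $\Delta=g^{j+1}-g^j$, which is non-negative and vanishes outside $G_j$. For $v\in G_j$ the hypothesis reads $m_v\Delta_v+(Qg^j)_v\le J_v$. Multiply by $\Delta_v$ and sum over $v$. Using $\Delta^tQg^j=\mathcal E(g^{j+1})-\mathcal E(g^j)-\frac12\Delta^tQ\Delta$, we obtain
\begin{align*}
\mathcal E(g^{j+1})-\mathcal E(g^j)+\tfrac12\Delta^t(\diag(m)+q)\Delta\le\sum_vJ_v\Delta_v.
\end{align*}
As $q$ and $\Delta$ are non-negative, the quadratic term is at least $\frac12\sum_v(m_v+q_{vv})\Delta_v^2$. Sum over $j<k$, and use $\mathcal E(g^0)=0\le\mathcal E(g^k)$. Node $v$ has at most $N_v(k)$ nonzero increments, with total $g_v^k$. By the Cauchy--Schwarz inequality their squares sum to at least $(g_v^k)^2/N_v(k)$, which proves the lemma.

\section{Proofs of Theorems~\ref{thm:periodic} and~\ref{thm:any}}\label{app:det}
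\emph{Theorem~\ref{thm:periodic}.} We use the weighted maximum norm argument familiar from positive systems with delays~\cite{feyz}. Let $w$ be the right Perron vector of $B\diag(e^{\tau})$, scaled so that $\one\preccurlyeq w$. Let $s_v$ be the time of the latest activation of $v$, with $s_v=0$ before the first. We claim that $z_v\le w_ve^{-s_v}$ at all times.

This holds initially. When $v$ is activated at time $t$, the values it reads have $s_u\ge t-\tau_u$. Its new value is therefore at most
\begin{align*}
\sum_uB_{vu}w_ue^{\tau_u-t}\le w_ve^{-t},
\end{align*}
which proves the claim. At time $t$ we thus have $\ell\ge t-\max_v(\tau_v+\ln w_v)$ and $N_v\le t/\tau_v+1$. The theorem follows.

\emph{Theorem~\ref{thm:any}.} Since $\ell_k>0$, every node has been activated, so $\tau$ is well defined. Write $M=M(\tau)$ and $s_v=\nu_v\omega_ve^{\tau_v/2}$. For $u\ne v$,
\begin{align*}
s_vM_{vu}=\nu_va_{uv}\,\omega_u\omega_v\,e^{(\tau_u+\tau_v)/2},
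\end{align*}
which is symmetric by reversibility. By Lemma~\ref{lem:var}, the flow $q=q^M$ is symmetric and
\begin{align}\label{eq:Jq}
J(q)=\frac12\sum_v(m_v+q_{vv})\tau_v-\ln\rho(M).
\end{align}
By~\eqref{eq:jensen} and Lemma~\ref{lem:mono}, Lemma~\ref{lem:energy} applies with $J_v=J_v(q)\ge0$. Since $\ell_k\le g_v^k\le\ell_k+C_0$, it gives
\begin{align*}
\frac12\sum_v(m_v+q_{vv})\frac{\ell_k^2}{N_v(k)}\le J(q)\,(\ell_k+C_0).
\end{align*}
Now $\ell_k^2/(\ell_k+C_0)\ge\ell_k-C_0$, so $\frac12\sum_v(m_v+q_{vv})\tau_v\le J(q)$. Comparing with~\eqref{eq:Jq} gives $\rho(M)\le1$.

Finally, $B\diag(e^{\tau/2})\preccurlyeq M$, so $\tau/2\in\reg$. Hence $\sum_v2d_v/\tau_v\ge\Gamma^\star$, which is the stated bound on the number of messages.

\section{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor:sync}}\label{app:iid}
\emph{Theorem~\ref{thm:iid}.} By~\eqref{eq:z}, $e^{-\ell_k}$ is the maximum row sum norm of a product of $k$ i.i.d.\ non-negative matrices from a finite set. The Furstenberg--Kesten theorem~\cite{fk} states that for such a product, $k^{-1}$ times the logarithm of the norm converges almost surely to a constant. Call it $-\gamma$. Since $z_v^{k+1}\ge B_{\min}z_v^k$, the sequence $\ell_k/k$ is bounded, so it also converges in mean.

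As at the end of Appendix~\ref{app:worst}, a bound $z^k\preccurlyeq Cw$ improves by the factor $\rho$ each time all nodes have been activated. The waiting times for this are i.i.d.\ with finite mean, so $\gamma>0$.

Let $q$ be any flow. The set $G_k$ is independent of $g^k$, so~\eqref{eq:jensen} gives
\begin{align*}
\frac{m_v}{\pi_v}\,\E\big[g_v^{k+1}-g_v^k\big]\le J_v(q)+\sum_uq_{vu}\E g_u^k-m_v\E g_v^k.
\end{align*}
On summing over $v$, the last two terms cancel. Therefore $\sum_v(m_v/\pi_v)\E g_v^k\le kJ(q)$. Put $\tau_v=\gamma/\pi_v$. Dividing by $k$ and using $g_v^k\ge\ell_k$, we get $\sum_vm_v\tau_v\le J(q)$.

Now take $q=q^M$ for $M=B\diag(e^\tau)$. Lemma~\ref{lem:var} gives $\ln\rho(M)=\sum_vm_v\tau_v-J(q)\le0$, so $\tau\in\reg$. The formula for $\Gamma$ follows from $N_v(k)/k\to\pi_v$. The last claim follows from Theorem~\ref{thm:periodic}, since rescaling time does not change a periodic schedule.

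\emph{Corollary~\ref{cor:sync}.} Since $\ln(1/\rho)\one\in\reg$, we have $\Gamma^\star\le\Gs$. Lemma~\ref{lem:var} gives $J(q^B)=\ln(1/\rho)$, and hence
\begin{align*}
\sum_vm_v^\star\tau_v\le\ln(1/\rho)\qquad\text{for all }\tau\in\reg.
\end{align*}
The lower bound on $\Gamma^\star$ follows by the Cauchy--Schwarz inequality. Taking $\tau_v=\gamma/\pi_v$ gives~\eqref{eq:ratio}, and part 1 is immediate.

In part 2 we have $m^\star=\nu$, and both $\delta_v/\nu_v$ and $\pi_v$ are non-decreasing functions of $d_v$. Chebyshev's sum inequality gives $\sum_v\delta_v\pi_v\ge\sum_v\nu_v\pi_v$. Also $(\sum_v\nu_v\pi_v)(\sum_v\nu_v/\pi_v)\ge1$, so~\eqref{eq:ratio} is at least $1$.

For part 3, draw $v$ from $\delta$ and put $\xi=\sqrt{1+1/d_v}\in[1,\sqrt2]$. Then $(\sum_v\sqrt{\delta_v\nu_v})^2=(\E\xi)^2/\E\xi^2$. From $(\xi-1)(\sqrt2-\xi)\ge0$ we get
\begin{align*}
(1+\sqrt2)\,\E\xi\ge\E\xi^2+\sqrt2\ge2\big(\sqrt2\,\E\xi^2\big)^{1/2}.
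\end{align*}
Thus $\Gamma^\star/\Gs\ge4\sqrt2/(1+\sqrt2)^2>0.97$. Theorems~\ref{thm:iid} and~\ref{thm:any} finish the proof.

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
Put $D=d+1$, $\lambda=\ln D$, $b=\ln(1/\omega)$ and $\tau=\gamma/\pi$. Then $\Gs/\Gamma=\tau/b$, so we must show that
\begin{align}\label{eq:goal}
\tau=(1+o(1))\,(1-\omega+b/\lambda).
\end{align}

\emph{Step 1: a lower bound.} We use the fractional moment method from the theory of directed polymers~\cite{comets}. For $0<s\le1$ we have $(Bz)_v^s\le(\omega/D)^s\sum_{u\in\nb_v}z_u^s$. Hence
\begin{align*}
e^{-s\E\ell_k}\le\E\sum_v(z_v^k)^s\le L\big(1-\pi+\pi\omega^sD^{1-s}\big)^k.
\end{align*}
Taking logarithms and letting $k\to\infty$ gives
\begin{align}\label{eq:low}
\tau\ge\big(1-e^{\lambda-s(\lambda+b)}\big)/s.
\end{align}

\emph{Step 2: an upper bound.} Extend the i.i.d.\ sequence $G_j$ to negative $j$. At step $k$, the \emph{age} of node $u$ is $Y_u=\min\{i\ge1:u\in G_{k-i}\}$. For a node $v$, list $\nb_v$ as $u_1,\dots,u_D$ by increasing age, breaking ties by label. Put $y_j=\min_v\E Y_{u_j}$, which does not depend on $k$. We claim that for every probability vector $(p_1,\dots,p_D)$,
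\begin{align}\label{eq:up}
\gamma\sum_jp_jy_j\le\Theta:=b+\sum_jp_j\ln(Dp_j).
\end{align}

Let $\varphi(k)=\max_v\E[-\ln(Bz^k)_v]$ for $k\ge0$, and $\varphi(k)=0$ for $k<0$. Jensen's inequality gives $-\ln(Bz^k)_v\le\Theta+\sum_jp_jg_{u_j}^k$. The event $\{u_j=u,\ Y_u=i\}$ is determined by $G_{k-1},\dots,G_{k-i}$. If $i\le k$, then on this event $z_u^k=(Bz^{k-i})_u$, and $z^{k-i}$ is independent of the event. If $i>k$, then $z_u^k=1$ on it. Therefore
\begin{align*}
\varphi(k)\le\Theta+\max_v\sum_jp_j\,\E\,\varphi(k-Y_{u_j})\qquad(k\ge0).
\end{align*}
Fix an integer $R\ge1$. Put $y_j^R=\min_v\E\min(Y_{u_j},R)$ and $c_R=\Theta/\sum_jp_jy_j^R>0$. For $k\ge0$ we have $(k+R-Y)_+\le k+R-\min(Y,R)$. Induction on $k$ then gives $\varphi(k)\le c_R(k+R)_+$. Since $\E\ell_k\le\varphi(k)$, we conclude that $\gamma\le c_R$. Letting $R\to\infty$ proves~\eqref{eq:up}.

\emph{Step 3: the ordered ages.} From $\E|G_k|^2\ge(\E|G_k|)^2$ we get $\pi\le\eta+1/L\to0$. So $\pi'=-\ln(1-\pi)$ satisfies $\pi'/\pi\to1$. Let $Z_i$ count the nodes of $\nb_v$ with age greater than $i$. Then $\E Z_i=De^{-\pi'i}$. Two distinct nodes both have age greater than $i$ with probability at most $((1-\pi)^2+\eta\pi)^i$. Hence
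\begin{align*}
\frac{\operatorname{Var}Z_i}{(\E Z_i)^2}\le\frac1{\E Z_i}+\exp\Big(\frac{\eta\pi i}{(1-\pi)^2}\Big)-1.
\end{align*}
Fix $\epsilon\in(0,1)$, and take $i=\lfloor\sigma/\pi'\rfloor$ with $0\le\sigma\le(1-\epsilon)\lambda$. Then $\E Z_i\ge De^{-\sigma}\ge D^\epsilon$ and $\eta\pi i\le\eta\lambda\to0$. So $Z_i/\E Z_i\to1$ in probability, uniformly in $v$. Moreover, $Z_i\ge D-j+1$ implies $Y_{u_j}>\sigma/\pi'$.

Apply this first with $j=D$ and $\sigma=(1-\epsilon)\lambda$. Apply it next with $j=\lceil xD\rceil$ and fixed $\sigma<\ln\frac1{1-x}$, where $0<x<1$. We obtain
\begin{align}\label{eq:ages}
\pi y_D\ge(1-o(1))\lambda,\qquad\liminf\pi y_{\lceil xD\rceil}\ge\ln\frac1{1-x}.
\end{align}

\emph{Step 4: matching the bounds.} It suffices to prove~\eqref{eq:goal} along subsequences on which $b\to b_0\in[0,\infty]$.

Suppose $b_0=\infty$. Put $\zeta=\min(b,\sqrt\lambda)$ and take $s=(\lambda+\zeta)/(\lambda+b)$ in~\eqref{eq:low}. This gives
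\begin{align*}
\tau\ge(1-e^{-\zeta})\frac{\lambda+b}{\lambda+\zeta}=(1-o(1))(1+b/\lambda).
\end{align*}
Taking $p_D=1$ in~\eqref{eq:up} gives $\tau\pi y_D\le b+\lambda$. By~\eqref{eq:ages}, this is the matching upper bound.

Suppose $b_0<\infty$. Then $b/\lambda=o(1-\omega)$, and~\eqref{eq:low} with $s=1$ gives $\tau\ge1-\omega$. Theorem~\ref{thm:iid} gives $\tau\le b$, which settles the case $b_0=0$. For $b_0>0$, take $p_j\propto e^{\gamma y_j}$ in~\eqref{eq:up}, to get $D^{-1}\sum_je^{\tau\pi y_j}\le e^b$. By~\eqref{eq:ages} and Fatou's lemma, every limit point $\tau_0$ of $\tau$ satisfies $\int_0^1(1-x)^{-\tau_0}dx\le e^{b_0}$. This means $\tau_0\le1-e^{-b_0}$, and~\eqref{eq:goal} is proved.

\emph{Step 5: the four strategies.} On a regular graph each has constant $\pi_v$. We may take $\eta=0$ for RP, $\eta=r/L$ for RGP$_r$, and $\eta=c/D$ for RNP. For RGNP$_r$, both $u$ and $v$ are active only if the selected set meets $\nb_u\cap\nb_v$, or contains two distinct nodes, one from each neighborhood. This has probability at most $rc/L+(rD/L)^2$. For $rD\le L$ we also have $\pi\ge1-e^{-rD/L}\ge rD/(2L)$. So $\eta=2(c/D+rD/L)$ suffices.

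\section{Proof of Theorem~\ref{thm:inst}}\label{app:inst}
All constants below are independent of $\mu$, $k$ and the schedule.

\emph{Step 1: local clocks.} Put $\theta^0=0$. For $v\in G_k$ put $\theta_v^{k+1}=1+\sum_ua_{uv}\theta_u^k$, and leave the other entries unchanged. The induction of Lemma~\ref{lem:mono} shows that $\theta^k$ is non-decreasing and $\theta^k\preccurlyeq\one+A^t\theta^k$. The gaps $o_v=\max_u\theta_u^k-\theta_v^k$ therefore satisfy $a_{uv}o_u\le o_v+1$. Following paths from a node with $o_v=0$, we see that all gaps are bounded. Hence so are all differences $\theta_v^{k+1}-\theta_u^k$.

\emph{Step 2: all schedules trace one path.} We show that for small $\mu$,
\begin{align}\label{eq:track}
x_v^k=X(\mu\theta_v^k)+O(\mu)\qquad\text{as long as }\mu\max_u\theta_u^k\le T.
\end{align}
We use a corrector, as in averaging methods~\cite{kushner}. On $\real^S$ put $F_u=(\nabla f_u)_S$ and $\bar F=\sum_u\nu_uF_u$. The range of $I-A^t$ is $\{y:\nu^ty=0\}$. So there are fixed linear combinations $c_v$ of the $F_u$ with
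\begin{align*}
c_v-\sum_ua_{uv}c_u=\bar F-\sum_ua_{uv}F_u.
\end{align*}
Put $\tilde x_v^k=X(\mu\theta_v^k)+\mu c_v(X(\mu\theta_v^k))$. Let $v\in G_k$ and $\xi=X(\mu\theta_v^{k+1})$. The curve $X$ is $C^2$ and the $c_u$ are $C^1$, so Step 1 gives
\begin{align*}
\tilde x_u^k=\xi+\mu(\theta_v^{k+1}-\theta_u^k)\bar F(\xi)+\mu c_u(\xi)+O(\mu^2).
\end{align*}
Since $\sum_ua_{uv}(\theta_v^{k+1}-\theta_u^k)=1$, the equation for $c_v$ yields
\begin{align}\label{eq:consist}
\Big\|\sum_ua_{uv}\big(\tilde x_u^k-\mu F_u(\tilde x_u^k)\big)-\tilde x_v^{k+1}\Big\|_2\le C_2\mu^2.
\end{align}

We prove by induction that $x_v^k\in\real^S$ and $\norm{x_v^k-\tilde x_v^k}\le C_1\mu+C_2\mu^2\theta_v^k$, where $C_1=\max_v\norm{c_v(X(0))}$. This holds at $k=0$. If it holds at step $k$, then every $x_u^k$, and hence every $\psi_u^k$, is within $O(\mu)$ of $\xi$. The coordinates of $\xi$ in $S$ are bounded away from zero, and the others vanish. For small $\mu$, every thresholding in the update of $v$ is therefore restriction to $S$. In both algorithms, then,
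\begin{align*}
x_v^{k+1}=\sum_ua_{uv}\big(x_u^k-\mu F_u(x_u^k)\big).
\end{align*}
By (A1), the map $x\mapsto x-\mu F_u(x)$ is non-expansive on $\real^S$ when $\mu\beta_u\le2$. By~\eqref{eq:consist}, the new error is at most
\begin{align*}
C_1\mu+C_2\mu^2\Big(1+\sum_ua_{uv}\theta_u^k\Big)=C_1\mu+C_2\mu^2\theta_v^{k+1}.
\end{align*}
This completes the induction and proves~\eqref{eq:track}.

As $X$ is non-constant, uniqueness for the differential equation shows that $\bar F(X(t))\ne0$ on $[0,T]$. So the derivative of $\bar f(X(t))$ is negative and bounded away from zero. By~\eqref{eq:track} and Step 1, the target is met exactly when the clocks reach
\begin{align}\label{eq:stop}
\theta_v^k=T'/\mu+O(1)\qquad\text{for all }v.
\end{align}

\emph{Step 3: the speed of the clocks.} For a memoryless strategy, $\sum_v(\nu_v/\pi_v)\theta_v^k-k$ is a martingale, because $\nu^t(\one+A^t\theta-\theta)=1$. Its increments are bounded, so it is $o(k)$ almost surely. Thus $\theta_v^k/k\to(\sum_u\nu_u/\pi_u)^{-1}$. Together with~\eqref{eq:stop} and $N_v(k)/k\to\pi_v$, this proves part 1.

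A sweep in the order $1,\dots,L$ maps a vector $\theta$ to $\theta+\sigma\one$ if and only if
\begin{align*}
\big((I-A^t)\theta\big)_v=1-\sigma+\sigma\sum_{u<v}a_{uv}\qquad\text{for all }v.
\end{align*}
Put $\bar a=\sum_v\nu_va_{vv}$. Reversibility gives $\sum_v\nu_v\sum_{u<v}a_{uv}=(1-\bar a)/2$, so a solution exists for $\sigma=2/(1+\bar a)$. The sweep map is monotone and commutes with adding constants. After $j$ sweeps from zero, every clock therefore reads $\sigma j+O(1)$. With~\eqref{eq:stop}, this proves part 2.

For part 3, apply Lemma~\ref{lem:energy} to $\theta$, with $q_{vu}=\nu_va_{uv}$ and $m_v=J_v=\nu_v$. At the step given by~\eqref{eq:stop}, it yields
\begin{align*}
\sum_v\frac{\nu_v(1+a_{vv})}{N_v(k)}\le(2+O(\mu))\frac{\mu}{T'}.
\end{align*}
Since $W/W_0=(\mu/T')\sum_v\delta_vN_v(k)$, the Cauchy--Schwarz inequality completes the proof.

\end{document}
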